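# Attaining Diversity in RLVR: From a Rough Embedding to Uniform Semantic Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning with Verifiable Rewards (RLVR) concentrates a policy on a few of the ways to solve a problem. Rebalancing the solutions seen so far is not enough when the successful reasoning modes are exponentially many, or exponentially rare under the base model. We prove that polynomially many prefix-conditioned rollouts can still produce correct responses whose modes are nearly uniform. Our sampler treats the model and verifier as black boxes and is given no value function. It uses an embedding of prefixes and a test of whether two steps mean the same thing.

For every model and embedding, its total variation error is at most $\varepsilon$ plus the target mass that the best probes of the embedding, chosen in hindsight, underpredict by more than a factor $\kappa$. The budget is polynomial in $\kappa$, $1/\varepsilon$, the response length and the embedding dimension $d$. It has no further dependence on the number of modes or their probabilities. When modes are classes of complete responses, the budget is linear in $d\kappa$, which is optimal. Training on these rollouts transfers the coverage to the policy.

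## 1 Introduction

RLVR trains a language model against a verifier that cannot tell one correct solution from another. Anonymous (2026) observe that successful responses merge into fewer semantic modes during training, and prove that tabular on-policy policy gradient ends on a single mode. They argue that the quantity to protect is *semantic coverage* rather than token entropy. Their method, SCARS, stores prefixes in a tree, clusters them with an embedding, and restarts generation in under-covered regions. Its support is experimental.

A guarantee for such a method faces three obstacles. A response with $D$ steps can follow exponentially many lines of reasoning, so the modes cannot be listed. Each mode can have exponentially small probability, so its frequency cannot be measured by ordinary rollouts. Finally, embeddings are rough, and a factor-two error repeated at every step becomes $2^D$. We therefore ask:

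> *Can a polynomial rollout budget, guided by an imperfect embedding, give all successful reasoning modes their fair share?*

We show that it can. Our method, **N**ested **C**overage **S**ampling (**NCS**), keeps two sets of weights: one over lines of reasoning, and one over the phrasings of each line. The embedding decides where to spend rollouts, and the weights correct for that decision. Embedding errors then contribute variance, which adds up over the steps instead of multiplying.

Our contributions are:

- We prove an error bound for sampling the semantic-entropy-regularized optimum of RLVR, including uniform coverage, that holds for every base model, verifier and embedding (Theorem 1). Under a worst-case condition on the embedding, each of the $K$ successful modes receives probability at least $(1-\varepsilon)/K$, even for exponential $K$ (Theorem 2).
- We prove that the dependence on embedding error is optimal for uniform coverage (Theorem 3). For classes of complete responses, one run also competes with splitting schemes tailored separately to each mode (Theorem 4).
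- We show that training on these rollouts preserves coverage, both in the tabular model where on-policy training collapses and on unseen prompts (Section 5).

## 2 Related Work

**Diversity in RLVR.** Collapse among equally rewarded responses is also analyzed by Dang et al. (2025) and Sinha et al. (2026). Remedies include inverse-probability rewards (Sinha et al., 2026), objectives favoring uniformity over correct responses (Lochab et al., 2026), and replay (Li et al., 2026). These act on responses that rollouts have already produced. We address modes that are too many to store or too rare to appear.

**Guided generation.** Rohatgi et al. (2025) and Golowich et al. (2026) prove that backtracking and particle filtering tolerate an imperfect value function. The latter bound the error by the tail of a likelihood ratio, and Theorem 1 adopts that form. Both are given the approximate value function, and both target the base model tilted by a reward that can be queried. Foster et al. (2025) explore without a given value function, assuming a realizable linear softmax model. We assume neither, and our target depends on mode probabilities that cannot be queried.

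**Structured rollout allocation.** Our ingredients have clear precedents. Returning to rarely visited clusters is the idea of Go-Explore (Ecoffet et al., 2021). Doing so with importance weights is stratified tree sampling (Chen, 1992) or the weighted ensemble method (Huber & Kim, 1996), which Liu et al. (2026) apply to language models. Our scores are the sensitivities of Langberg & Schulman (2010), and nested particle systems appear in Chopin et al. (2013).

If the model is an explicit finite automaton whose letters are the meanings, uniform coverage is uniform generation of accepted words. Arenas et al. (2019) solved this problem, and Meel & de Colnet (2025) give a faster counting algorithm. Their methods use the exact transition structure. Our models need not have one.

## 3 When Can Finite Rollouts Cover the Successful Modes?

We first define the target. We then measure the quality of an embedding and state the guarantees. Finally, we examine how far they can be improved.

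### 3.1 Semantic coverage as a sampling target

Fix a prompt. A response $y$ consists of $D$ reasoning units, and $y_h$ denotes its first $h$ units. The base model $P$ has finite support, and we consider only prefixes of positive probability. We may draw one more unit after any stored prefix, and the *budget* is the number of units drawn. The verifier $r(y)\in\{0,1\}$ applies to complete responses.

Each nonempty prefix $s$ has a label $\sigma(s)$ in a finite set $\Sigma$, the meaning of its last unit in context. The *history* of a prefix of length $h$ is $\psi(s)=(\sigma(s_1),\dots,\sigma(s_h))$. The history of a complete response is its *mode*.

If all labels before the last are blank, we call the modes *response-level*. They then form an arbitrary partition of the responses, as in Anonymous (2026). Otherwise we call them *step-level*.

Let $\nu(c)=P(\psi(y)=c,\ r(y)=1)$, and suppose that $K\ge1$ modes have $\nu(c)>0$. For $\alpha\in[0,1]$, with the convention $0^0=0$, the target on correct responses is

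$$
\pi^\star(y)=\frac{\nu(c)^\alpha}{Z}\cdot\frac{P(y)}{\nu(c)},\qquad c=\psi(y),\qquad Z=\sum_c\nu(c)^\alpha. \tag{1}
$$

Write $\pi^\star(c)=\nu(c)^\alpha/Z$. At $\alpha=1$, the target is the base model conditioned on success. At $\alpha=0$, it is **uniform over all successful modes** and keeps the base model's phrasing within each. For $\alpha>0$, the chain rule for KL divergence shows that it maximizes

$$
(1-\alpha)\,H(\text{mode under }\pi)-\alpha\,\mathrm{KL}(\pi\,\|\,P)
$$

over always-correct policies.

### 3.2 Theoretical analysis under an imperfect embedding

We describe an embedding by the functions that can be read from it. At depth $h$, the *probes* form a convex cone $\mathcal G_h$ of nonnegative functions on prefixes, containing the nonnegative constants. For a finite measure $\lambda$, write $\lambda(g)=\sum_s\lambda(s)g(s)$, and set $0/0=0$.

**Definition 1** (Coverage dimension). The embedding has dimension at most $d$ if, for every $h$ and $\lambda$,

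$$
\sum_s\ \sup_{g\in\mathcal G_h}\frac{\lambda(s)g(s)}{\lambda(g)}\le d. \tag{2}
$$

We may take $d=N$ for nonnegative functions of $N$ clusters, for nonnegative combinations of $N$ nonnegative scores, and for positive semidefinite quadratic forms in a vector $\phi(s)\in\mathbb R^N$. In the last two cases, a constant feature counts among the $N$. Appendix B gives efficient implementations for all three.

Let $V_v(s)$ be the probability that the base model, continuing from $s$, produces the remaining labels $v$ and succeeds. For the empty string, $V_\varnothing=r$. A *forecast* assigns a probe $g_v\in\mathcal G_h$ to each $h<D$ and $v\in\Sigma^{D-h}$, as a stand-in for $V_v$. Forecasts appear only in the analysis. For $c=uv$ with $|u|=h$, a forecast predicts

$$
\tilde\nu_h(c)=\sum_{s:\,\psi(s)=u}P(s)g_v(s),\qquad \tilde Z_h=\sum_c\tilde\nu_h(c)^\alpha .
$$

**Definition 2** (Legibility). A correct response $y$ of mode $c$ is *$\kappa$-legible* if the following holds for every $h<D$. Write $c=uv$ with $|u|=h$, and $v=av'$ with $a\in\Sigma$. Then $g_v(y_h)>0$ and

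$$
\frac{\nu(c)^\alpha/Z}{\tilde\nu_h(c)^\alpha/\tilde Z_h}\le\kappa,
\qquad
\frac{V_{v'}(y_{h+1})/\nu(c)}{g_v(y_h)/\tilde\nu_h(c)}\le\kappa. \tag{3}
$$

Let $\delta(\kappa)$ be the least $\pi^\star$-mass of responses that are not $\kappa$-legible, over all forecasts.

Both quantities in (3) divide a true probability by a predicted one. The first concerns the mode. The second concerns the prefix $y_{h+1}$ given success in that mode, and includes the cost of drawing its last unit from the base model. Each condition involves one depth at a time.

Let $q$ be the output law of NCS, defined in Section 4. NCS returns a correct response or a failure symbol. It has two size parameters $m$ and $M$, and budget $DMm$.

**Theorem 1** (Semantic coverage). *Consider any base model, verifier, labeling and embedding of dimension at most $d$. Let $\alpha\in[0,1]$, $\kappa\ge1$, $\varepsilon\in(0,1)$ and $m=\lceil648\,d\kappa D/\varepsilon^2\rceil$.*

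*(a) For response-level modes, take $M=1$. The budget is $O(d\kappa D^2/\varepsilon^2)$.*

*(b) For step-level modes, take $M=\lceil(6\kappa/\varepsilon)^\alpha m\rceil$. The budget is $O(d^2\kappa^{2+\alpha}D^3/\varepsilon^{4+\alpha})$.*

*In both cases, $q(A)\ge\pi^\star(A)-\varepsilon$ for every forecast and every set $A$ of $\kappa$-legible responses. In particular,*

$$
\mathrm{TV}(q,\pi^\star)\le\delta(\kappa)+\varepsilon. \tag{4}
$$

The proof is in Appendix A.3. The embedding may be arbitrarily wrong on part of the target, and the error grows only by the mass of that part. A worst-case condition gives a guarantee for each individual response.

**Theorem 2** (No mode is lost). *Suppose that some forecast satisfies*

$$
g_v(s)\le V_v(s)\qquad\text{and}\qquad V_{v'}(s')\le\kappa\,g_v(s) \tag{5}
$$

*for all $s$, all $v=av'$, and all one-unit extensions $s'$ of $s$ with label $a$. If $m\ge2d\kappa D/\varepsilon$ and $M\ge2d(d\kappa)^\alpha D/\varepsilon$, then*

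$$
q(y)\ge(1-\varepsilon)\,\pi^\star(y)\qquad\text{for every }y.
$$

*At $\alpha=0$, a budget of $O(d^2\kappa D^3/\varepsilon^2)$ thus gives every successful mode probability at least $(1-\varepsilon)/K$.*

The proof is in Appendix A.4. For example, suppose that each $V_v$ varies by at most a factor $\kappa_1$ within a cluster, and that one unit raises the probability of any successful future by at most a factor $\kappa_2$. Taking $g_v$ to be the minimum of $V_v$ over the cluster gives (5) with $\kappa=\kappa_1\kappa_2$.

### 3.3 An optimality view of semantic coverage

We first show that token probabilities and a perfect predictor of success cannot replace the embedding.

**Theorem 3** (Lower bounds). *Let $\alpha=0$, and let $d\ge1$ and $\kappa\ge4$ be powers of two. There are families of instances with $d$ clusters, $D=O(\log(d\kappa))$ and $\delta(\kappa)=0$, in which $P$ is uniform and every response is correct, with the following property. Any algorithm that reads at most $n$ labels and attains total variation error at most $1/4$ throughout the family has*

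$$
n+1\ge d\kappa/8\quad\text{(response-level)},\qquad n+1\ge d\kappa^2/16\quad\text{(step-level)}.
$$

Up to polynomial factors in $D/\varepsilon$, Theorem 1(a) is therefore optimal, and Theorem 1(b) is optimal in $\kappa$ for uniform coverage.

Legibility is also necessary on each instance for a standard class of samplers. A *splitting scheme* uses strictly positive importance functions $g_h\in\mathcal G_h$ and starts from the empty prefix with weight one. A depth-$h$ prefix $s$ of weight $w$ receives a random number of extensions with conditional mean $wg_h(s)$. Each is drawn from $P$ and has weight $1/g_h(s)$. The final weight $\hat\nu(c)$ on correct responses of mode $c$ is an unbiased estimate of $\nu(c)$.

**Theorem 4** (Competing with hindsight). *Let the modes be response-level. Suppose that each successful mode $c$ has its own splitting scheme, with expected budget at most $n\ge1$ and error $e_c=\mathbb E|\hat\nu(c)/\nu(c)-1|$. Then*

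$$
\delta(2n)\le\sum_c\pi^\star(c)\,e_c .
$$

*Hence one run of NCS with budget $O(dnD^2/\varepsilon^2)$ has total variation error at most $\sum_c\pi^\star(c)e_c+\varepsilon$.*

The competing schemes may be designed with full knowledge of the instance. Both proofs are in Appendix A.5.

## 4 Method

**Framework overview.** NCS builds a semantic tree one layer at a time. It groups prefixes by history, allocates rollouts by relative coverage, and extends and reweights the selected prefixes. It calls the verifier only on the last layer.

### 4.1 Step 1. Weighted semantic-tree construction

A *node* $(u,\mu)$ consists of a history $u$ and a nonzero finite measure $\mu$ on prefixes with that history. A *layer* is a list of nodes $(u_i,\mu_i)$ with weights $W_i>0$. Different nodes may share a history and are never merged. Layer zero has one node of weight one, which puts mass one on the empty prefix.

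The measure $\mu_i$ estimates base probabilities of phrasings. The weight $W_i$ records how many histories the node represents.

### 4.2 Step 2. Coverage-aware rollout allocation

We score each node, and each prefix within a node, by the largest share of any probe that depends on it:

$$
T_i=\sup_{g\in\mathcal G_h}\frac{W_i\,\mu_i(g)^\alpha}{\sum_jW_j\,\mu_j(g)^\alpha},
\qquad
t_\mu(s)=\sup_{g\in\mathcal G_h}\frac{\mu(s)g(s)}{\mu(g)}. \tag{6}
$$

Let $p_i\propto T_i$ and $p_\mu(s)\propto t_\mu(s)$. These probabilities are positive on all stored items because constants are probes.

### 4.3 Step 3. Prefix-conditioned generation and reweighting

To form the next layer, repeat the following independently $M$ times.

1. Draw a node $i$ from $p$.
2. Independently $m$ times, draw $s$ from $p_{\mu_i}$, extend it by one unit from $P$, and give the extension mass $\mu_i(s)/(m\,p_{\mu_i}(s))$.
3. Group these $m$ extensions by label. For each label $a$ that occurs, create a node with history $u_ia$, the masses of that group, and weight $W_i/(Mp_i)$.

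At depth $D$, let $\hat Z=\sum_iW_i\mu_i(r)^\alpha$. If $\hat Z=0$, report failure. Otherwise choose node $i$ with probability $W_i\mu_i(r)^\alpha/\hat Z$, and return $y$ with probability $\mu_i(y)r(y)/\mu_i(r)$.

Labels are only compared for equality. The probabilities of the base model are never read.

## 5 Consequences for Training

### 5.1 Main results

**Preserving diversity.** Consider the tabular softmax policy and Robbins–Monro steps under which Anonymous (2026) prove collapse.

**Corollary 1.** *Let $Y_k$ be independent outputs of NCS, with failed runs repeated. Let $\eta_k>0$ satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Under the update $\theta_{k+1}=\theta_k+\eta_k\nabla\log\pi_{\theta_k}(Y_k)$, the policy converges almost surely to an always-correct policy $\bar q$ with $\bar q(y)\ge q(y)$ for all responses $y$. The limit therefore inherits the guarantees of Theorems 1 and 2.*

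**Unseen prompts.** For policies conditioned on a random prompt $x$, write $\|\pi-\pi'\|=\mathbb E_x\mathrm{TV}(\pi(\cdot|x),\pi'(\cdot|x))$.

**Corollary 2.** *Let $\Pi$ be a finite policy class. Run NCS as in Theorem 1 once on each of $n$ independent prompts. From the outputs one can select $\hat\pi\in\Pi$ such that, with probability at least $1-\beta$,*

$$
\|\hat\pi-\pi^\star\|\le3\min_{\pi\in\Pi}\|\pi-\pi^\star\|+2\,\mathbb E_x\delta_x(\kappa)+2\varepsilon+4\sqrt{\frac{2\log(2|\Pi|^3/\beta)}{n}} .
$$

The selected policy needs no tree or verifier at test time. Both corollaries follow by standard arguments, given in Appendix A.6.

### 5.2 Ablation study

**(1) Without prefix exploration and semantic grouping.** Let each unit be one of four equally likely options: two phrasings of meaning 0, one phrasing of meaning 1, or an error with its own label. A response is correct if it has no error, so $K=2^D$. The clusters "error" and "no error" satisfy (5) with $d=2$ and $\kappa=4$, and Theorem 2 applies.

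REINFORCE and GRPO receive no reward signal before the first success, which takes $(4/3)^D$ rollouts on average. Conditioned on success, the optimum with any token-entropy or KL regularizer is uniform over correct *responses*. Its modes have law $\mathrm{Bernoulli}(1/3)^{\otimes D}$, at total variation distance $1-e^{-\Omega(D)}$ from uniform.

**(2) Without weights.** Let responses be uniform bit strings of even length, all correct, with each bit its own label. The base model already has perfect coverage. Use two clusters, "all zeros" and "other". Keep $n$ prefixes per depth, drawing parents independently with probability inversely proportional to their cluster's count, and discard the weights.

While both clusters are occupied, a new member of "other" has its parent in that cluster with probability $2/3$. After depth $D/2$, the expected fraction of this cluster with a 1 in its first half therefore shrinks by $2/3$ per step. The chance that a cluster is ever empty after depth zero is at most $2D(3/4)^n$. So with probability at least

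$$
1-n(2/3)^{D/2}-2D(3/4)^n,
$$

every final response starts with $D/2$ zeros. This simplified count-based rule destroys coverage that the base model already had.

## 6 Conclusion

We have shown that uniform semantic coverage can be approached with a polynomial rollout budget, up to the target mass that the embedding fails to describe. The guarantee needs no value function, allows exponentially many rare modes, and tolerates polynomially large embedding errors.

The analysis treats the labels as exact and compares step-level modes unit by unit. We have not optimized constants or run experiments. For step-level modes, the optimal power of $d$ remains open, as does the optimal power of $\kappa$ when $\alpha>0$.

## References

Anonymous. Rethinking diversity in RLVR: From policy entropy to semantic coverage. Submission to ICLR 2027, 2026.

M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. arXiv:1906.09226, 2019.

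S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

P. C. Chen. Heuristic sampling: A method for predicting the performance of tree searching programs. *SIAM Journal on Computing*, 1992.

N. Chopin, P. E. Jacob, and O. Papaspiliopoulos. SMC²: An efficient algorithm for sequential analysis of state space models. *Journal of the Royal Statistical Society B*, 2013.

X. Dang, C. Baek, K. Wen, Z. Kolter, and A. Raghunathan. Weight ensembling improves reasoning in language models. arXiv:2504.10478, 2025.

A. Ecoffet, J. Huizinga, J. Lehman, K. O. Stanley, and J. Clune. First return, then explore. *Nature*, 2021.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

D. J. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? *Conference on Learning Theory*, 2025.

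N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

G. A. Huber and S. Kim. Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophysical Journal*, 1996.

P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 2006.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. *Symposium on Discrete Algorithms*, 2010.

E. Lenglart. Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B*, 1977.

W.-Z. Li, S. Galhotra, and C. Cardie. Preserving reasoning diversity in reinforcement learning with verifiable rewards via adaptive replay. arXiv:2610.24236, 2026.

Z. Liu, G. Didier, F. Wu, B. Summa, and Z. Zheng. Weighted ensemble sampling for rare-event estimation in language models. arXiv:2610.19202, 2026.

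A. Lochab, B. Li, and R. Zhang. Uniform-correct policy optimization: Breaking RLVR's indifference to diversity. arXiv:2605.00365, 2026.

K. S. Meel and A. de Colnet. Towards practical FPRAS for #NFA: Exploiting the power of dependence. arXiv:2506.23561, 2025.

D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. Preprint, 2025.

A. Sinha, S. Elango, and D. Liu. Expected return causes outcome-level mode collapse in reinforcement learning and how to fix it with inverse probability scaling. arXiv:2601.21669, 2026.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

# Appendix

## A Complete Theoretical Analysis

Appendix A.1 bounds the scores, and Appendix A.2 computes the expected evolution of the tree. Appendices A.3 and A.4 control finite-sample noise and prove Theorems 1 and 2. The remaining subsections prove the converses and corollaries.

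### A.1 Notation and analysis framework

The prefix scores sum to at most $d$ by (2). We show that the nonlinear node scores do too. Using stable variables to turn powers into linear expressions is a familiar device from sketching (Indyk, 2006).

**Lemma 1.** *For every layer and every $\alpha\in[0,1]$, we have $\sum_iT_i\le d$.*

*Proof.* It suffices to choose one probe $g_i$ per node and prove

$$
\sum_i\frac{W_i\mu_i(g_i)^\alpha}{\sum_jW_j\mu_j(g_i)^\alpha}\le d. \tag{7}
$$

For $\alpha=1$, put $\lambda=\sum_jW_j\mu_j$. The left side is at most $\sum_i\sum_sW_i\mu_i(s)\sup_g g(s)/\lambda(g)$, where $s$ ranges over the support of $\lambda$. This is at most $d$ by (2).

For $0<\alpha<1$, take independent positive variables $\xi_j$ with $\mathbb Ee^{-t\xi_j}=e^{-t^\alpha}$. These exist by Feller (1971, XIII.6). For $a_j\ge0$ not all zero,

$$
\mathbb E\frac{\xi_ia_i}{\sum_j\xi_ja_j}
=\int_0^\infty\mathbb E\big[\xi_ia_ie^{-t\sum_j\xi_ja_j}\big]dt
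=\int_0^\infty\alpha t^{\alpha-1}a_i^\alpha e^{-t^\alpha\sum_ja_j^\alpha}dt
=\frac{a_i^\alpha}{\sum_ja_j^\alpha}.
$$

Apply this to term $i$ with $a_j=W_j^{1/\alpha}\mu_j(g_i)$. The left side of (7) becomes the expectation of its $\alpha=1$ version with weights $\xi_jW_j^{1/\alpha}$, so it is at most $d$.

For $\alpha=0$, keep the probes fixed and let $\alpha\downarrow0$ in (7). □

Consequently, for every probe $g$,

$$
\frac{\mu(s)}{p_\mu(s)}\,g(s)\le d\,\mu(g),
\qquad
\frac{W_i}{p_i}\,\mu_i(g)^\alpha\le d\sum_jW_j\mu_j(g)^\alpha. \tag{8}
$$

The proofs use only three properties of the allocation: (8), positivity on stored items, and the dependence of $p_\mu$ on $\mu$ alone.

### A.2 Tree updates in expectation

Let each node $z$ also record the measures of its ancestors. An *expansion* of $z$ performs items 2 and 3 of Section 4.3 and produces at most one child $z_a$ per label. We regard a missing child as having the zero measure, and all functions of nodes vanish on such children. Define

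$$
\mathcal M_h(f)=\sum_{i\text{ in layer }h}W_if(z_i),\qquad(\mathsf Kf)(z)=\mathbb E\sum_af(z_a).
$$

For a label string $u$, the *single-history process* starts at the root and repeatedly expands, keeping only the child with the next label of $u$. Denote its measures by $\mu^u_h$ and its final node by $z^u$. Once zero, the measure stays zero.

**Lemma 2.**

*(i) Given the first $h$ layers, $\mathcal M_{h+1}(f)$ is a sum of $M$ independent terms of the form $\frac{W_i}{Mp_i}\sum_af(z_{i,a})$, with total mean $\mathcal M_h(\mathsf Kf)$. Hence $\mathbb E\mathcal M_h(f)=\sum_{|u|=h}\mathbb Ef(z^u)$.*

*(ii) For $|u|=h$, we have $\mathbb E\mu_h^u(s)=P(s)\mathbf 1\{\psi(s)=u\}$.*

*(iii) For every nonnegative function $g$ on depth-$h$ prefixes,*

$$
\mathbb E\sum_iW_i\mu_i(g)^\alpha\le\sum_{|u|=h}\Big(\sum_{s:\,\psi(s)=u}P(s)g(s)\Big)^\alpha .
$$

*In particular, $\mathbb E\hat Z\le Z$.*

*Proof.* The factor $1/p_i$ cancels the probability of selecting node $i$. This gives the conditional mean in (i), and iterating $\mathsf K$ sums over label strings. Likewise, an expansion of $\mu$ gives an extension $s'$ of $s$ expected mass $\mu(s)P(s'|s)$, so (ii) follows by induction.

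Part (iii) follows from (i), (ii) and $\mathbb EX^\alpha\le(\mathbb EX)^\alpha$ for $X\ge0$. At $\alpha=0$, this inequality holds because a nonnegative variable of mean zero vanishes almost surely. □

### A.3 Tree updates under finite-sample noise

We apply the following lemma twice, first within a mode and then across modes. Its proof uses the stopping argument of Lenglart (1977).

**Lemma 3.** *Let $X_0,\dots,X_D$ be a nonnegative martingale with constant $X_0\le1$. Suppose that, given the past at time $h$, $X_{h+1}$ is a sum of independent terms in $[0,bY_h]$, where $Y_h\ge0$ is adapted and $\mathbb EY_h\le1$. Then*

$$
\mathbb E\min_hX_h\ge X_0-\sqrt{18bD}.
$$

*Proof.* The conditional variance of $X_{h+1}$ is at most $bY_hX_h$. Stop at the first time $\tau$ at which $X_\tau>2$, and put $\Delta=\max_h|X_{h\wedge\tau}-X_0|$. Then $X_0-\min_hX_h\le\Delta$, because $\Delta>1$ whenever stopping occurs.

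The sum $Q^2$ of the conditional variances of the stopped martingale is at most $2b\sum_{h<D}Y_h$. For $t>0$, stop again just before the running sum of these variances would exceed $t^2$. Doob's inequality gives

$$
\Pr(\Delta>t)\le\Pr(Q>t)+t^{-2}\,\mathbb E\big[\min(Q,t)^2\big].
$$

Integrating over $t$ yields $\mathbb E\Delta\le3\,\mathbb EQ\le3\sqrt{2bD}$. □

**Proof of Theorem 1.** Fix a forecast and a nonempty set $A$ of legible responses. Put $\gamma=\varepsilon/6$ and $S=\hat Z/Z$, so that $\mathbb ES\le1$. Let $A_c$ be the part of $A$ in mode $c$. Sums over modes below range over those with $A_c\ne\varnothing$.

*Within a mode.* Fix such a mode $c$. In its single-history process, define

$$
U_h(s)=\frac{P(y\in A_c\mid y_h=s)}{\nu(c)},\qquad X^c_h=\mu^c_h(U_h).
$$

This is a martingale starting at $\theta_c=P(A_c)/\nu(c)\le1$. Moreover, $\pi^\star(A)=\sum_c\pi^\star(c)\theta_c$.

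Write $c=uv$ with $|u|=h$ and $v=av'$. If $s'$ extends $s$ and $U_{h+1}(s')>0$, then $s'$ is a prefix of a legible response of mode $c$. Also $U_{h+1}(s')\le V_{v'}(s')/\nu(c)$. The second inequality in (3) therefore gives, for every extension,

$$
U_{h+1}(s')\le\kappa\,g_v(s)/\tilde\nu_h(c). \tag{9}
$$

Averaging over $s'$ gives the same bound for $U_h(s)$. Hence

$$
X_h^c\le\kappa Y_h,\qquad\text{where }Y_h=\mu_h^c(g_v)/\tilde\nu_h(c)\text{ has mean one}. \tag{10}
$$

By (8) and (9), each of the $m$ terms forming $X^c_{h+1}$ is at most $(d\kappa/m)Y_h$. Since $m\ge18d\kappa D/\gamma^2$, Lemma 3 gives $\mathbb E\min_hX_h^c\ge\theta_c-\gamma$.

Let $\chi_c$ equal $\min_hX_h^c$ if this minimum is at least $\gamma$, and zero otherwise. Let $R_c=\mu_D^c(r)/\nu(c)$. Then

$$
\chi_c\le\theta_c,\qquad\chi_c\le X_D^c\le R_c,\qquad\mathbb E\chi_c\ge\theta_c-2\gamma,\qquad\mathbb ER_c=1. \tag{11}
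$$

The quantities $\chi_c$ and $R_c$ are functions of a final node and its ancestry. For a final node of mode $c$, define

$$
f_D(z)=\pi^\star(c)\,\chi_cR_c^{\alpha-1},
$$

with value zero if $A_c=\varnothing$ or $\chi_c=0$. Since $\chi_c\le\mu(A)/\nu(c)$, we have $f_D(z)\le\mu(A)\mu(r)^{\alpha-1}/Z$ whenever $\mu(r)>0$. The output rule thus gives

$$
q(A)\ge\mathbb E\big[\mathcal M_D(f_D)/S\big]. \tag{12}
$$

*Part (a).* Every layer before the last has one node, and all node weights equal one. For each $c$, the final node of that mode has the law of $z^c$. From $e^x\ge1+x$ and $\log x\le x-1$, we have for $R,S>0$

$$
R^{\alpha-1}S^{-1}\ge(3-\alpha)-(1-\alpha)R-S.
$$

Multiply by $\chi_c$ and use (11) and $\mathbb ES\le1$:

$$
\mathbb E[\chi_cR_c^{\alpha-1}/S]\ge(3-\alpha)(\theta_c-2\gamma)-(2-\alpha)\theta_c\ge\theta_c-6\gamma.
$$

Summing with weights $\pi^\star(c)$ in (12) gives $q(A)\ge\pi^\star(A)-\varepsilon$.

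*Part (b).* Put $f_h=\mathsf K^{D-h}f_D$ and $N_h=\mathcal M_h(f_h)$. By Lemma 2, $N_h$ is a martingale with $N_0=\sum_c\mathbb Ef_D(z^c)$.

The tangent inequality $R^{\alpha-1}\ge(2-\alpha)-(1-\alpha)R$ and (11) give $\mathbb E[\chi_cR_c^{\alpha-1}]\ge\theta_c-4\gamma$. Also $\chi_cR_c^{\alpha-1}\le\chi_c^\alpha\le1$. Therefore

$$
\pi^\star(A)-4\gamma\le N_0\le1,\qquad f_D(z)\le\pi^\star(c)\,\mathbf 1\{\min_hX_h^c\ge\gamma\}. \tag{13}
$$

Consider a node $z=(u,\mu)$ at depth $h$. For each $v$, the value $X_h^{uv}$ is determined by $z$. If it is below $\gamma$, then $f_D$ vanishes on every descendant of $z$ of mode $uv$. Thus every expansion of $z$ satisfies

$$
\sum_af_{h+1}(z_a)\le\sum_{v:\,A_{uv}\ne\varnothing}\pi^\star(uv)\,\mathbf 1\{X_h^{uv}\ge\gamma\}.
$$

For each nonzero term, (10) gives $\tilde\nu_h(uv)\le(\kappa/\gamma)\mu(g_v)$. Combining this with the first inequality in (3),

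$$
\sum_af_{h+1}(z_a)\le\kappa(\kappa/\gamma)^\alpha\sum_v\mu(g_v)^\alpha/\tilde Z_h .
$$

Apply (8) to each $g_v$. Each of the $M$ terms forming $N_{h+1}$ is then at most

$$
\frac{d\kappa(\kappa/\gamma)^\alpha}{M}\,Y'_h,\qquad Y'_h=\frac1{\tilde Z_h}\sum_v\sum_jW_j\mu_j(g_v)^\alpha .
$$

Lemma 2(iii) gives $\mathbb EY'_h\le1$. Lemma 3 and the choice of $M$ now show that $\underline N=\min_hN_h$ has mean at least $N_0-\gamma$.

Finally, $\underline N\le N_0$, and $\underline N=0$ when $S=0$. Using $1/S\ge2-S$ in (12),

$$
q(A)\ge\mathbb E[\underline N(2-S)]\ge2(N_0-\gamma)-N_0\ge\pi^\star(A)-6\gamma .
$$

To obtain (4) in either case, take a best forecast and apply the bound to the legible part of an arbitrary set of responses. □

### A.4 Coverage of every response

**Proof of Theorem 2.** We use an elementary bound. For independent nonnegative pairs $(\xi_j,\zeta_j)$ with $\zeta_j\le b$, separating the diagonal terms gives

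$$
\mathbb E\Big[\sum_j\xi_j\sum_j\zeta_j\Big]\le\mathbb E\Big[\sum_j\xi_j\Big]\Big(\mathbb E\sum_j\zeta_j+b\Big). \tag{14}
$$

Fix a correct response $y$ of mode $c$.

*Within the mode.* Consider an expansion of $\mu$, with child measures $\mu_a$. By (5) and (8), each of the $m$ terms forming $\mu_a(V_{v'})$ is at most

$$
(d\kappa/m)\,\mu(g_{av'})\le(d\kappa/m)\,\mu(V_{av'}). \tag{15}
$$

Their total mean is $\mu(V_{av'})$. Apply (14) at each depth to the martingales $\mu_h^c(P(y\mid\cdot))$ and $\mu_h^c(V_{c_{h+1}\cdots c_D})$. This gives

$$
\mathbb E[\mu_D^c(y)\,\mu_D^c(r)]\le(1+d\kappa/m)^DP(y)\nu(c)\le e^{\varepsilon/2}P(y)\nu(c).
$$

Put $f_D(z)=\mu(y)\mu(r)^{\alpha-1}$, with value zero if $\mu(y)=0$, and let $B=\mathcal M_D(f_D)$. Apply Jensen's inequality to the convex nonincreasing function $t^{\alpha-1}$, under the law with density $\mu_D^c(y)/P(y)$:

$$
\mathbb EB=\mathbb Ef_D(z^c)\ge e^{-\varepsilon/2}P(y)\nu(c)^{\alpha-1}. \tag{16}
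$$

*Across modes.* Define $F_h(z)=\sum_{v\in\Sigma^{D-h}}\mu(V_v)^\alpha$. Then $\mathcal M_0(F_0)=Z$ and $\mathcal M_D(F_D)=\hat Z$. Concavity gives $\mathsf KF_{h+1}\le F_h$.

Summing the $m$ terms in (15) shows that $\mu_a(V_{v'})\le d\kappa\,\mu(g_{av'})$. By (8) and $g_v\le V_v$, each of the $M$ terms forming $\mathcal M_{h+1}(F_{h+1})$ is at most

$$
\frac{W_i}{Mp_i}(d\kappa)^\alpha\sum_v\mu_i(g_v)^\alpha\le\frac{d(d\kappa)^\alpha}{M}\,\mathcal M_h(F_h).
$$

Apply (14) at each depth to $\mathcal M_h(\mathsf K^{D-h}f_D)$ and $\mathcal M_h(F_h)$. We obtain $\mathbb E[B\hat Z]\le e^{\varepsilon/2}Z\,\mathbb EB$. By Cauchy–Schwarz and (16),

$$
q(y)=\mathbb E[B/\hat Z]\ge\frac{(\mathbb EB)^2}{\mathbb E[B\hat Z]}\ge e^{-\varepsilon}\pi^\star(y)\ge(1-\varepsilon)\pi^\star(y).\qquad\square
$$

### A.5 Necessity of legibility

**Proof of Theorem 3.** Put $k=\kappa/2\ge2$. Units are independent uniform bits, and $r\equiv1$. Every response begins with a block $b$ of $\log_2d$ bits. The cluster of a prefix is its part of this block.

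*Response-level family.* Let $y=(b,j)$, where $j$ has $\log_2k$ bits. A hidden key $(b^*,j^*)$ forms a *rare* mode, and all other responses form a *common* mode. There are $L=dk$ possible keys.

*Step-level family.* Let $y=(b,i,j,l)$, where each of the last three blocks has $\log_2k$ bits. The hidden key is $(b^*,i^*,j^*)$, so $L=dk^2$. Each bit of $i$ is its own label. Each bit of $l$ is its own label if $(b,i,j)$ is the key. All other labels are blank. There are $k$ common modes, whose last block is blank, and $k$ rare modes.

*Legibility.* Take $g_v=1$ for suffixes of common modes. For suffixes of rare modes, take the indicator that the cluster agrees with $b^*$. Take $g_v=0$ otherwise. There are at most $K$ histories and $K$ such suffixes at each depth. So $\tilde Z_h\le K^2$, and the first ratio in (3) is at most $K\le2k$.

For a rare mode $uv$, at most $k$ prefixes have history $u$ and $g_v=1$. The forecast is uniform on them, and the next bit has probability $1/2$. The second ratio is therefore at most $2k$.

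For the response-level common mode, the second ratio is at most $1/\nu(c)\le2$. For a step-level common mode, suppose that $y_h$ contains $t$ bits of $i$. Then $\tilde\nu_h(c)\le2^{-t}$, $V_{v'}(y_{h+1})\le2^{t+1}/k$ and $\nu(c)\ge1/(2k)$, so the ratio is at most 4. Hence $\delta(\kappa)=0$ in both families.

*Query bound.* Fix the algorithm's randomness and answer its queries as if no string were the key. Its queries and output involve at most $n+1$ candidate keys. Unless the true key is among them, the real run is identical and its output is not rare. For a uniformly random key, a rare output thus has probability at most $(n+1)/L$. The target gives the rare modes mass $1/2$, so error at most $1/4$ requires $n+1\ge L/4$. □

**Proof of Theorem 4.** The argument is in the spirit of the converse for importance sampling of Chatterjee & Diaconis (2018).

Use the importance functions of mode $c$ as its probes, rescaled so that $\tilde\nu_h(c)=\nu(c)$. Use zero for all other suffixes. The first ratio in (3) is then one, and the second is unaffected by rescaling.

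Fix $c$, and let $\mu_h$ be the weight measure of its splitting scheme. By induction, $\mathbb E\mu_h(s)=P(s)$. The expected number of extensions at depth $h$ is therefore $\sum_sP(s)g_h(s)\le n$. The process

$$
X_h=\sum_s\mu_h(s)\,P(\psi(y)=c,\ r(y)=1\mid y_h=s)/\nu(c)
$$

is a martingale with $X_0=1$ and $X_D=\hat\nu(c)/\nu(c)$. Let $\tau$ be its first time above 2.

Suppose that the scheme produces a correct response $y$ of mode $c$ whose second ratio exceeds $2n$ at depth $h$. Its ancestor $y_{h+1}$ has weight $1/g_h(y_h)$, so it alone contributes more than 2 to $X_{h+1}$. Thus $\tau\le D$. By unbiasedness, the illegible fraction of mode $c$ is at most

$$
\mathbb E[X_D;\tau\le D]=\mathbb E[X_\tau;\tau\le D]\le2\,\mathbb E[X_\tau-1;\tau\le D]=2\,\mathbb E[X_D-1;\tau\le D].
$$

The right side is at most $2\,\mathbb E(X_D-1)_+=e_c$. Average over $c$ and apply Theorem 1(a). □

### A.6 From rollouts to a trained policy

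**Proof of Corollary 1.** All stored items can be selected, so NCS succeeds with positive probability. Let $\bar q$ be its law conditioned on success. This law is supported on correct responses and dominates $q$ on them.

The loss $\ell(\theta)=\mathrm{KL}(\bar q\|\pi_\theta)$ has gradient $\pi_\theta-\bar q$ and Hessian at most the identity. The update direction has mean $\bar q-\pi_{\theta_k}$ and squared norm at most 2. Therefore

$$
\mathbb E[\ell(\theta_{k+1})\mid\theta_k]\le\ell(\theta_k)-\eta_k\|\pi_{\theta_k}-\bar q\|_2^2+\eta_k^2 .
$$

It follows that $\ell(\theta_k)+\sum_{j<k}\eta_j\|\pi_{\theta_j}-\bar q\|_2^2+\sum_{j\ge k}\eta_j^2$ is a nonnegative supermartingale. Almost surely, the middle sum is bounded and $\ell(\theta_k)$ converges. Since $\sum\eta_k=\infty$, a subsequence of the policies tends to $\bar q$. The limiting loss is thus zero, and Pinsker's inequality finishes the proof. □

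**Proof of Corollary 2.** We use the minimum-distance estimator of Yatracos (1985). Let $\mathcal A$ consist of the sets $\{(x,y):\pi(y|x)>\pi'(y|x)\}$ for $\pi,\pi'\in\Pi$. Choose $\hat\pi$ to minimize

$$
\Delta(\pi)=\max_{A\in\mathcal A}\Big|\frac1n\sum_{i=1}^n\big(\pi(A\mid x_i)-\mathbf 1\{(x_i,Y_i)\in A\}\big)\Big| .
$$

By Hoeffding's inequality, with probability at least $1-\beta$, all these averages are within $t=\sqrt{2\log(2|\Pi|^3/\beta)/n}$ of their means. For any $\pi\in\Pi$, the set associated with $(\hat\pi,\pi)$ then gives

$$
\|\hat\pi-\pi\|\le\Delta(\hat\pi)+\Delta(\pi)+2t\le2\|\pi-q\|+4t .
$$

The claim follows from the triangle inequality and (4). □

## B Algorithmic and Implementation Details

The scores in (6) may be replaced by any upper bounds that sum to at most $d$, since (8) still holds. We give such bounds computable with polynomially many real-number operations.

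**Clusters and nonnegative scores.** Let the probes be $g=\sum_{b=1}^Nw_b\phi_b$ with $w_b,\phi_b\ge0$. Use

$$
\bar t_\mu(s)=\sum_b\frac{\mu(s)\phi_b(s)}{\mu(\phi_b)},\qquad
\bar T_i=\sum_b\frac{W_i\mu_i(\phi_b)^\alpha}{\sum_jW_j\mu_j(\phi_b)^\alpha}.
$$

Each family sums to at most $N$. Subadditivity of $t^\alpha$ and the inequality $w_b\phi_b\le g$ give

$$
W_i\mu_i(g)^\alpha\le\sum_bW_i\big(w_b\mu_i(\phi_b)\big)^\alpha\le\bar T_i\sum_jW_j\mu_j(g)^\alpha .
$$

So $\bar T_i\ge T_i$, and the same argument with $\alpha=1$ gives $\bar t_\mu\ge t_\mu$.

For clusters and $\alpha=0$, the rule is simple. Choose an occupied cluster uniformly, then a node meeting it in proportion to $W_i$. For each extension, choose one of that node's occupied clusters uniformly, then a prefix in proportion to its mass.

**Vector embeddings.** Let $g(s)=\phi(s)^\top B\phi(s)$ with $B\succeq0$, and put $C_\mu=\sum_s\mu(s)\phi(s)\phi(s)^\top$. On the support of $\mu$, we have $\phi\phi^\top\preceq(\phi^\top C_\mu^+\phi)\,C_\mu$. Hence $t_\mu(s)$ is at most the leverage score $\mu(s)\phi(s)^\top C_\mu^+\phi(s)$, and these scores sum to at most $N$.

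For nodes, we construct random $\ell_i\in[0,1]$ with $\sum_i\ell_i\le N$ and $T_i\le\mathbb E\ell_i$.

- For $\alpha>0$, put $C_i=\xi_iW_i^{1/\alpha}C_{\mu_i}$, with $\xi_i$ as in Lemma 1 and $\xi_i=1$ at $\alpha=1$. Take $\ell_i=\min\{1,\mathrm{tr}(C_i(\sum_jC_j)^+)\}$. Since $C_i\preceq\ell_i\sum_jC_j$, the identity in Lemma 1 gives $T_i\le\mathbb E\ell_i$.
- For $\alpha=0$, order the nodes by independent exponential clocks of rates $W_i$. Let $\ell_i$ indicate that $C_{\mu_i}$ raises the rank of the running sum. For any probe $g$, the first node with $\mu_i(g)>0$ raises the rank. The probability of being that node is exactly the share in (6), so again $T_i\le\mathbb E\ell_i$.

For a layer of $n$ nodes, average $O(n^2\log(2nD/\varepsilon))$ independent draws of $(\ell_i)$ and add $1/n$ to each entry. The resulting scores sum to at most $N+1$. By Hoeffding's inequality, they dominate all $T_i$ at all depths except with probability $\varepsilon$. Couple this run with one that substitutes exact scores whenever domination fails. Theorem 1 then holds for this implementation with $d=N+1$ and an additional error of $\varepsilon$.
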